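# Beyond 3/4 for the maximum Red–Blue transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization variant of the Red–Blue Transportation Problem, in which each demand node may accept flow of only one color. Vancroonenburg, Della Croce, Goossens, and Spieksma gave approximation ratios of $1/2$ for two colors and $1/K$ for $K$ colors. General results on submodular welfare raise these to $3/4$ and $1-(1-1/K)^K$, which are best possible for submodular welfare with value queries. We exceed both bounds. For two colors, we give a randomized polynomial-time algorithm whose expected profit is at least $0.7501$ times the optimum. For every $K\ge2$, we obtain the expected ratio $1-(1-1/K)^K+\gamma K^{-13}$, where $\gamma>0$ is an absolute constant. Supplies, demands, profits and the bipartite graph are arbitrary.

*Keywords:* Transportation problem; Color constraints; Approximation; Submodular welfare; Semidefinite programming

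## 1. Introduction

Take a bipartite graph with supply nodes $S$ and demand nodes $D$. Each $i\in S$ has a positive integer supply $a_i$, each $j\in D$ has a positive integer demand $b_j$, and each edge has a profit $p_{ij}$ per unit of flow. The set $S$ is partitioned into color classes $C_1,\dots,C_K$, with $K\ge2$. We seek an integral flow of maximum profit in which $i$ sends at most $a_i$, $j$ receives at most $b_j$, and no demand node receives flow from two classes. For $K=2$, this is the problem Max-Red–Blue TP of Vancroonenburg, Della Croce, Goossens, and Spieksma (2014). They proved an approximation ratio of $1/2$, and of $1/K$ in general.

Throughout, we write
$$q=1/K,\qquad \alpha=1-(1-q)^K .$$
As explained in Section 1.2, the ratio $\alpha$ follows from known results on submodular functions, so $\alpha$ is the bound to beat. We obtain, in expectation, the ratio $0.7501$ for $K=2$ (Theorem 2) and $\alpha+\Omega(K^{-13})$ for all $K$ (Theorem 3). The margins over $\alpha$ are small. They show, however, that the threshold for general submodular functions is not the threshold for this problem, for any number of colors.

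Section 1.1 describes the difficulty and our approach, and Section 1.2 reviews earlier work.

### 1.1. Motivation

The problem originates in assigning patients to single-sex hospital rooms. If rooms had unlimited capacity, it would be a special case of weighted MAX SAT, with a variable for each room. For MAX SAT, semidefinite programming beats $3/4$. Capacities destroy this correspondence, because a room of the right color may already be full.

We restore the correspondence by *reserving* capacity in advance, separately for each color. This gives a satisfiability instance, but an optimal coloring may score badly on it, since we may have reserved the wrong places. Our main lemma (Lemma 4) shows that this failure has a benefit. If reservations cost some coloring much profit, then a uniformly random coloring gains a fixed fraction of that profit when its flow is reoptimized. A separate algorithm handles instances in which too little can be reserved.

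### 1.2. Related literature

Ficker, Spieksma, and Woeginger (2021) study transportation problems with general conflict graphs, and give constant-factor approximations for special cases.

The closest results concern the submodular welfare problem, where items are divided among $K$ players with nondecreasing submodular valuations. Our problem is a special case, with demand nodes as items and colors as players. Vondrák (2008) obtained the ratio $1-1/e$. Feldman, Naor, and Schwartz (2011) obtained $\alpha$, up to an arbitrarily small loss. Buchbinder, Feldman, Naor, and Schwartz (2015) gave a combinatorial $3/4$-approximation for two players.

For fixed $K$, any constant improvement on $\alpha$ requires exponentially many value queries (Mirrokni, Schapira, & Vondrák, 2008). It is also impossible for explicitly represented submodular valuations unless NP = RP (Dobzinski & Vondrák, 2012). Demand queries allow better ratios, such as $13/17$ for two players (Feige & Vondrák, 2010; see also Wu & Liu, 2026). Those algorithms are not available here, because answering a demand query includes the NP-hard uncapacitated facility location problem.

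For MAX SAT, Goemans and Williamson (1995) passed $3/4$ by combining semidefinite programming with simpler algorithms, and Deng (2026) reports the ratio $5/6$. These results cover two colors when the bounds $b_j$ are absent.

We borrow several techniques. The rounding probabilities in Section 4.2 modify those of Feldman et al. (2011). The weighted gradient used there follows the non-oblivious method of Filmus and Ward (2014) and Zhang, Deng, Chen, Hu, and Yang (2022). We add a linear term, in the spirit of Sviridenko, Vondrák, and Ward (2017), and use the regret argument of Zinkevich (2003). The small Gaussian perturbation in Section 4.4 follows Charikar and Wirth (2004) and Håstad (2008).

## 2. Complexity of Max-Red–Blue TP

We first record two limits on approximation. Both follow directly from known results.

**Theorem 1.** *For every $\varepsilon>0$, it is NP-hard to approximate the problem within $15/16+\varepsilon$ when $K=2$, and within $1-1/e+\varepsilon$ when $K$ is part of the input.*

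**Proof.** Given $m$ sets of four elements, it is NP-hard to distinguish the case where some 2-coloring of the elements splits every set from the case where none splits more than $(7/8+\varepsilon)m$ sets (Håstad, 2001). Create a demand node with $b_j=m$ for each element. For each set, create one red and one blue node of unit supply, joined with profit 1 to the elements of the set. A coloring of the demand nodes earns $m$ plus the number of split sets. This proves the first claim.

Welfare maximization with coverage valuations is NP-hard to approximate within $1-1/e+\varepsilon$ (Khot, Lipton, Markakis, & Mehta, 2008). Represent each item by a demand node with sufficiently large demand. Represent each point that player $c$ can cover by a unit supply node of color $c$, joined to the items covering it, with the weight of the point as profit. This preserves all objective values. □

## 3. A reservation model

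We may assume that the graph is complete and that $p_{ij}\ge0$: give missing and unprofitable edges profit zero, and discard their flow at the end. We also assume that the optimal value $OPT$ is positive. We write $x^+=\max(x,0)$, and a maximum over the empty set is zero.

For $X\subseteq D$, let $f_c(X)$ be the maximum profit of a flow from $C_c$ to $X$. This is an ordinary transportation problem, so allowing fractional flows does not change its value. A *coloring* is a partition $(X_1,\dots,X_K)$ of $D$, and its profit is $\sum_c f_c(X_c)$. For the analysis, fix an optimal coloring $(O_1,\dots,O_K)$. Let $o_{jc}=1$ if $j\in O_c$, and $o_{jc}=0$ otherwise.

We use two classical facts.

- **(F1)** The optimal profit of a transportation problem is a nondecreasing submodular function of the set of available demand nodes. By symmetry, the same holds for supply nodes (Shapley, 1962; Nemhauser, Wolsey, & Fisher, 1978).
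- **(F2)** Let $\rho$ be nondecreasing and submodular on a finite set $L$, with $\rho(\emptyset)=0$. Suppose $x\ge0$ satisfies $x(A)\le\rho(A)$ for all $A\subseteq L$. Then some $x'\ge x$ satisfies the same inequalities and has $x'(L)=\rho(L)$ (Edmonds, 1970).

### 3.1. A linear program

In the following program, each color may use the full capacity of every demand node, and each unit of supply may reserve up to $K$ places.
$$
\begin{aligned}
W=\max\ &\sum_{i,j}p_{ij}z_{ij}\\
\text{subject to}\quad &\sum_{j}z_{ij}\le Ka_i &&\forall i\in S,\\
&\sum_{i\in C_c}z_{ij}\le b_j &&\forall j\in D,\ c=1,\dots,K,\\
&0\le z_{ij}\le a_i &&\forall i\in S,\ j\in D.
\end{aligned}\tag{1}
$$
From now on, $z$ is an optimal solution.

**Lemma 1.** *One can compute in polynomial time numbers $\varphi_{jc}$ such that $0\le\varphi_{jc}\le\sum_{i\in C_c}p_{ij}z_{ij}$ and, for every $h\ge0$,*
$$\sum_{j,c}\varphi_{jc}(o_{jc}-q-h)\ \ge\ OPT-(q+h)W.\tag{2}$$

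**Proof.** Let $\theta_i\ge0$ be optimal dual multipliers of the first group of constraints in (1). Define
$$\varphi_{jc}=\max\Big\{\sum_{i\in C_c}(p_{ij}-\theta_i)x_i:\ \sum_{i\in C_c}x_i\le b_j,\ 0\le x_i\le a_i\Big\}\ge0 .$$
By duality, $W=K\sum_i a_i\theta_i+\sum_{j,c}\varphi_{jc}$, and $x_i=z_{ij}$ attains each maximum. This gives the upper bound on $\varphi_{jc}$, and $\sum_{j,c}\varphi_{jc}\le W$.

The flow entering $j\in O_c$ in an optimal solution is feasible for the program defining $\varphi_{jc}$. Hence $OPT\le\sum_i a_i\theta_i+\sum_{j,c}\varphi_{jc}o_{jc}$. Subtracting $qW$ gives (2) for $h=0$. The general case follows from $\sum_{j,c}\varphi_{jc}\le W$. □

### 3.2. Lots and clauses

We decompose $z$ by the wrap-around rule of McNaughton (1959). For each $i$, lay intervals of lengths $z_{ij}$, $j\in D$, end to end around a circle of circumference $a_i$. No interval overlaps itself, and no point is covered more than $K$ times. The endpoints cut the circle into at most $|D|+1$ arcs, which we call *lots*.

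A lot $e$ has a size $w_e>0$, namely its length, and a set $J_e$ of at most $K$ demand nodes whose intervals cover it. It inherits the color and the profits of $i$. Replacing the supply nodes by their lots does not change any $f_c$. For each color $c$ and node $j$, the lots of color $c$ with $j\in J_e$ have total size at most $b_j$. Each lot can therefore be sent to its best available reserved node, and so
$$g_c(X):=\sum_{e\text{ of color }c}w_e\max_{j\in J_e\cap X}p_{ej}\ \le\ f_c(X).\tag{3}$$

Let $p_{\max}$ be the largest profit. For $0\le\lambda<p_{\max}$, put $J_e(\lambda)=\{j\in J_e:p_{ej}>\lambda\}$. A *clause* is a pair $(c,J)$ with $J\subseteq D$ and $|J|\le K$, where $J$ may be empty. Its weight is
$$\omega_{cJ}=\sum_{e\text{ of color }c}w_e\cdot\operatorname{length}\{\lambda\in[0,p_{\max}):J_e(\lambda)=J\}.$$
Only polynomially many clauses have positive weight. A coloring *satisfies* $(c,J)$ if some node of $J$ has color $c$. Integrating over $\lambda$ gives
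$$g_c(X)=\sum_{J:\,J\cap X\ne\emptyset}\omega_{cJ},\qquad W=\sum_{c,J}|J|\,\omega_{cJ}.\tag{4}$$
We write $g(O)=\sum_c g_c(O_c)$ for the weight satisfied by the optimal coloring. A uniformly random coloring satisfies expected weight
$$\bar g=\sum_{c,J}\omega_{cJ}\big(1-(1-q)^{|J|}\big).$$

## 4. Approximation algorithms

Each algorithm below chooses a coloring and then solves the $K$ resulting transportation problems. We denote its expected profit by $V(\cdot)$. We describe the algorithms with real numbers. Working with polynomially many bits causes exponentially small errors, which our final bounds absorb.

### 4.1. A first algorithm: UNIFORM

**Algorithm 1.** UNIFORM

1. Give each demand node an independent, uniformly random color.

By (3), $V(\text{UNIFORM})\ge\bar g$. We need to bound how much more is gained by reoptimizing the flow. The next lemma is the first step.

**Lemma 2.** *Fix a color, a set $O\subseteq D$, and arbitrary profits $r_{ej}\ge0$ between the lots of that color and $O$. For $X\subseteq O$, let $v(X)$ be the maximum $r$-profit of a flow to $X$, and let $\tilde v(X)=\sum_e w_e\max_{j\in J_e\cap X}r_{ej}$. If $X$ contains each node of $O$ independently with probability $q$, then*
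$$\mathbb E\big[v(X)-\tilde v(X)\big]\ \ge\ q^2\big(v(O)-\tilde v(O)\big).$$

**Proof.** For every $X$, choose an optimal dual solution $u_e,\pi_j\ge0$, and set $\pi_j=0$ for $j\notin X$. These random variables satisfy
$$u_e+\pi_j\ge r_{ej}\quad(j\in X),\qquad v(X)=\sum_e w_eu_e+\sum_{j\in O}b_j\pi_j.\tag{5}$$
Enlarge the probability space by an independent uniform variable, so that events can be split in any proportion.

*Splitting the prices.* Among the events of probability $q^2$ contained in $\{j\in X\}$, let $L_j$ minimize $\mathbb E[\pi_j\mathbf 1_{L_j}]$. Call the minimum $\ell_j$, and put $\ell'_j=\mathbb E[\pi_j]-\ell_j\ge0$. Then
$$\mathbb E[\pi_j\mathbf 1_U]\le\ell'_j\quad\text{whenever } U\subseteq\{j\in X\}\text{ and }\Pr[U]\le q-q^2,\tag{6}$$
because $\{j\in X\}\setminus U$ contains an event of probability $q^2$.

Fix a flow attaining $v(O)$. It splits each lot into portions, each of which is sent to one node or left unused. Consider a portion of lot $e$ that is sent to $k$. List $J_e\cap O$ as $j_1,\dots,j_n$, in nonincreasing order of $r_{ej}$. Put
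$$\beta_1=q-q^2,\qquad \beta_s=q(1-q)^{s-1}\quad(s\ge2).$$

*Choosing disjoint events.* We claim that there are pairwise disjoint events $U_s\subseteq\{j_s\in X\}\setminus L_k$ with $\Pr[U_s]=\beta_s$. Regard the cells of the finite partition generated by $L_k$ and the events $\{j_s\in X\}$ as supplies, and the $\beta_s$ as demands. By the supply–demand theorem (Gale, 1957), it suffices to check, for each nonempty $I\subseteq\{1,\dots,n\}$, that
$$\Pr\Big[\bigcup_{s\in I}\{j_s\in X\}\setminus L_k\Big]\ge\sum_{s\in I}\beta_s .$$
The left side is at least $1-(1-q)^{|I|}-q^2=\beta_1+\dots+\beta_{|I|}$. Since the $\beta_s$ are nonincreasing, the claim follows.

*Summing the dual constraints.* Apply the inequality in (5) with $j=k$ on $L_k$, and with $j=j_s$ on $U_s$. These events are disjoint, $u_e\ge0$, and $\beta_s\le q-q^2$. Using (6), we get
$$
\begin{aligned}
\mathbb E[u_e]+\ell_k+\sum_{s}\ell'_{j_s}
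&\ge q^2r_{ek}+\sum_s\beta_sr_{ej_s}\\
&=q^2r_{ek}+\mathbb E\Big[\max_{j\in J_e\cap X}r_{ej}\Big]-q^2\max_{j\in J_e\cap O}r_{ej}.
\end{aligned}
$$
For an unused portion, replace $L_k$ by the empty event. The same inequality then holds without the terms $\ell_k$ and $q^2r_{ek}$.

Multiply each inequality by the size of its portion, and add. The coefficient of $\ell_j$ is at most $b_j$, since the flow is feasible. The coefficient of $\ell'_j$ is at most $b_j$, since the reservations are feasible. By (5), the left side is thus at most $\mathbb E[v(X)]$. The right side is $q^2v(O)+\mathbb E[\tilde v(X)]-q^2\tilde v(O)$. □

Next, we distribute the loss $f_c(O_c)-g_c(O_c)$ over the lots.

**Lemma 3.** *Fix a color $c$, and let $m_e=\max_{j\in J_e\cap O_c}p_{ej}$ for its lots. There are numbers $t_e\in[m_e,p_{\max}]$ with $\sum_e w_et_e=f_c(O_c)$ and the following property. For all $s_e\ge0$, some flow to $O_c$ has value at least $\sum_e w_e(t_e-s_e)^+$ under the profits $(p_{ej}-s_e)^+$.*

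**Proof.** For a set $A$ of lots of color $c$, let $\rho(A)$ be the maximum profit of a flow from $A$ to $O_c$. The reservations show that $\sum_{e\in A}w_em_e\le\rho(A)$. By (F1) and (F2), there are $t_e\ge m_e$ with $\sum_{e\in A}w_et_e\le\rho(A)$ for all $A$, and with equality for the set of all lots. Taking $A=\{e\}$ gives $t_e\le p_{\max}$.

Given $s$, let $A=\{e:t_e>s_e\}$. Under the reduced profits, a flow attaining $\rho(A)$ has value at least $\rho(A)-\sum_{e\in A}w_es_e\ge\sum_{e\in A}w_e(t_e-s_e)$. □

**Lemma 4.** *There are numbers $\nu_{cJ}\in[0,\omega_{cJ}]$, equal to zero on the clauses satisfied by the optimal coloring, such that $\sum_{c,J}\nu_{cJ}=OPT-g(O)$ and*
$$V(\text{UNIFORM})\ \ge\ \bar g+q^2\sum_{c,J}(1-q)^{|J|}\,\nu_{cJ}.\tag{7}$$

**Proof.** Fix $c$. With $m_e$ and $t_e$ from Lemma 3, define
$$\nu_{cJ}=\sum_{e\text{ of color }c}w_e\cdot\operatorname{length}\{\lambda\in[m_e,t_e):J_e(\lambda)=J\}.$$
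Then $0\le\nu_{cJ}\le\omega_{cJ}$ and $\sum_J\nu_{cJ}=f_c(O_c)-g_c(O_c)$. For $\lambda\ge m_e$, the set $J_e(\lambda)$ is disjoint from $O_c$. Hence $\nu_{cJ}=0$ on satisfied clauses.

Let $X$ be the random set of nodes that receive color $c$, and condition on $Y=X\setminus O_c$. Put $s_e=\max_{j\in J_e\cap Y}p_{ej}$. Define $v$ and $\tilde v$ as in Lemma 2, with $O=O_c$ and $r_{ej}=(p_{ej}-s_e)^+$. Then
$$f_c(X)\ge\sum_e w_es_e+v(X\cap O_c),\qquad g_c(X)=\sum_e w_es_e+\tilde v(X\cap O_c).$$
To see the inequality, take a flow attaining $v(X\cap O_c)$ that uses only edges with $r_{ej}>0$. Send the rest of each lot to its best reserved node in $Y$, if it has one.

The set $X\cap O_c$ is independent of $Y$. Lemmas 2 and 3 therefore give
$$
\begin{aligned}
\mathbb E[f_c(X)-g_c(X)\mid Y]
&\ge q^2\sum_e w_e\big((t_e-s_e)^+-(m_e-s_e)^+\big)\\
&=q^2\sum_e w_e\int_{m_e}^{t_e}\mathbf 1[s_e\le\lambda]\,d\lambda .
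\end{aligned}
$$
We have $s_e\le\lambda$ exactly when $Y$ misses $J_e(\lambda)$. For $\lambda\ge m_e$, this has probability $(1-q)^{|J_e(\lambda)|}$. Taking expectations and summing over $c$ proves (7). □

### 4.2. A second algorithm: ASCENT

The second algorithm handles instances in which $qW$ is noticeably smaller than $OPT$. By Lemma 1, the optimal coloring is then correlated with the known vector $\varphi$. We steer a fractional coloring in that direction. At nodes where it is not uniform, the usual rounding leaves some probability unused, and we spend this on extra profit.

Let $\mathcal P=\{y\ge0:\sum_c y_{jc}=1\text{ for all }j\}$ and $T=-K\ln(1-q)$. Note that $T\ge1$ and $e^{-T}=1-\alpha$. Call parameters $h>0$ and $0<\kappa<1$ *admissible* if $\kappa\le2h$, or if $K=2$ and $\kappa\le4h(\ln4)^2$. For $y\in\mathcal P$ and $0\le t\le T$, define
$$\xi_{jc}=\kappa(y_{jc}-q-h)^+,\qquad P_{jc}(y,t)=1-(1-\xi_{jc})e^{-ty_{jc}}.$$

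**Lemma 5.** *For admissible parameters, $\sum_cP_{jc}(y,T)\le1$ for all $y\in\mathcal P$ and $j\in D$.*

**Proof.** Drop the index $j$ and put $x_c=y_c-q$, so that $\sum_c x_c=0$. Since $e^{-Tq}=1-q$, we must show that
$$\sum_c(1-\xi_c)e^{-Tx_c}\ge K.\tag{8}$$
We have $\xi_c=0$ if $x_c\le0$, and $\xi_c\le\kappa x_c^2/(4h)$ in any case.

Suppose $\kappa\le2h$. If $x_c\ge0$, then
$$\xi_c\le\tfrac12(Tx_c)^2\le\int_0^{Tx_c}se^s\,ds=1-(1-Tx_c)e^{Tx_c}.$$
Thus $(1-\xi_c)e^{-Tx_c}\ge1-Tx_c$. The last inequality also holds if $x_c<0$. Summing over $c$ gives (8).

In the other case, $K=2$ and $T=\ln4$. Assume $x_1=x\ge0$. Then $\xi_2=0$, and (8) is equivalent to $\xi_1\le(4^x-1)^2$. This holds because $\xi_1\le(x\ln4)^2$. □

For a tolerance $\varepsilon>0$, set
$$\mu=(1-\alpha)\kappa(1-\kappa)^{K-1},\qquad M=\max_{j,c}f_c(\{j\}),\qquad \sigma=\frac{\varepsilon}{K|D|M},\qquad N=\Big\lceil\frac{2K|D|^2}{\varepsilon^2}\Big\rceil .$$
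Observe that $0<M\le OPT$.

**Algorithm 2.** ASCENT

1. Choose any $y^1\in\mathcal P$.
2. For $r=1,\dots,N$:
   - Draw $t\in[0,T]$ with density $e^{t-T}/\alpha$.
   - For each $c$, draw $X_c$ by including each $j$ independently with probability $P_{jc}(y^r,t)$.
   - Set $\Gamma^r_{jc}=\alpha\big(f_c(X_c\cup\{j\})-f_c(X_c)\big)+\mu\varphi_{jc}$.
   - Let $y^{r+1}$ be the Euclidean projection of $y^r+\sigma\Gamma^r$ onto $\mathcal P$.
3. Draw $r$ uniformly from $\{1,\dots,N\}$. Independently for each $j$, choose color $c$ with probability $P_{jc}(y^r,T)$. With the remaining probability, choose any color.

Step 3 is well defined by Lemma 5. The running time is polynomial in the input size and $1/\varepsilon$.

**Lemma 6.** *For admissible parameters,*
$$V(\text{ASCENT})\ \ge\ (\alpha-\varepsilon)\,OPT+\mu\big(OPT-(q+h)W\big).\tag{9}$$

**Proof.** Fix $y\in\mathcal P$, and let $X_c$ contain each $j$ independently with probability $P_{jc}(y,t)$. Define
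$$H(y,t)=\sum_c\mathbb E[f_c(X_c)],\qquad G_{jc}(y,t)=\mathbb E\big[f_c(X_c\cup\{j\})-f_c(X_c)\big].$$
Since $\partial_tP_{jc}=y_{jc}(1-P_{jc})$, we have $\partial_tH=\langle G,y\rangle$. By (F1), $\langle G,o\rangle\ge OPT-H$. Therefore
$$\partial_t\big(e^{t-T}H\big)\ge e^{t-T}\big(OPT+\langle G,y-o\rangle\big).$$
Integration gives
$$H(y,T)\ge\alpha\,OPT+(1-\alpha)H(y,0)+\int_0^Te^{t-T}\langle G(y,t),y-o\rangle\,dt.\tag{10}$$

At $t=0$, the probabilities are $\xi_{jc}\le\kappa$. For a lot $e$ of color $c$ and $j\in J_e$, the event $J_e\cap X_c=\{j\}$ has probability at least $\xi_{jc}(1-\kappa)^{K-1}$. By (3) and Lemma 1,
$$
\begin{aligned}
(1-\alpha)H(y,0)&\ge\mu\sum_{j,c}\xi_{jc}\sum_{i\in C_c}\frac{p_{ij}z_{ij}}{\kappa}
\ \ge\ \mu\sum_{j,c}\varphi_{jc}(y_{jc}-q-h)\\
&\ge\mu\langle\varphi,y-o\rangle+\mu\big(OPT-(q+h)W\big).
\end{aligned}
$$
Given $y^r$, the mean of $\Gamma^r$ is $\int_0^Te^{t-T}G(y^r,t)\,dt+\mu\varphi$. So (10) yields
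$$\mathbb E[H(y^r,T)]\ge\alpha\,OPT+\mu\big(OPT-(q+h)W\big)-\mathbb E\langle\Gamma^r,o-y^r\rangle.\tag{11}$$

It remains to bound the last term on average. The entries of $\Gamma^r$ lie in $[0,M]$, since $\varphi_{jc}\le f_c(\{j\})$ and $\alpha+\mu\le1$. Projection does not increase the distance to $o\in\mathcal P$, so
$$\|y^{r+1}-o\|^2\le\|y^r-o\|^2-2\sigma\langle\Gamma^r,o-y^r\rangle+\sigma^2K|D|M^2 .$$
Summing over $r$ and using $\|y^1-o\|^2\le2|D|$, we obtain
$$\frac1N\sum_r\langle\Gamma^r,o-y^r\rangle\le\frac{|D|}{\sigma N}+\frac{\sigma K|D|M^2}{2}\le\varepsilon M\le\varepsilon\,OPT .$$
Finally, given $y^r$, Step 3 earns at least $H(y^r,T)$ in expectation, because each $f_c$ is nondecreasing. Averaging (11) over $r$ proves (9). □

### 4.3. A third algorithm: SAT

Let $K=2$. Introduce a Boolean variable for each demand node, with true meaning red. A nonempty red clause is then a disjunction of at most two positive literals. A nonempty blue clause is a disjunction of at most two negative literals.

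Weighted MAX 2-SAT has a randomized polynomial-time algorithm with expected ratio at least $0.94$ (Lewin, Livnat, & Zwick, 2002). A rigorous, computer-assisted proof of this ratio is given by Brakensiek, Huang, and Zwick (2024).

**Algorithm 3.** SAT

1. Run this MAX 2-SAT algorithm on the nonempty clauses, with weights $\omega_{cJ}$.
2. Color the demand nodes according to the resulting assignment.

By (3) and (4), $V(\text{SAT})\ge0.94\,g(O)$. We can now prove the main result.

**Theorem 2.** *For $K=2$, run UNIFORM, SAT, and ASCENT with $h=1/176$, $\kappa=1/23$ and $\varepsilon=10^{-6}$. This takes polynomial time, and the best of the three solutions has expected profit greater than $0.7501\cdot OPT$.*

**Proof.** It suffices to show that one of the three expectations exceeds the bound. Scale the profits so that $OPT=1$.

*Case 1: $W\le88/45$.* The parameters are admissible, since $\kappa/(4h)=44/23<1.92<(\ln4)^2$. We have
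$$\mu=\frac14\cdot\frac1{23}\cdot\frac{22}{23}=\frac{11}{1058},\qquad 1-(q+h)W\ge1-\frac{89}{176}\cdot\frac{88}{45}=\frac1{90}.$$
Lemma 6 gives
$$V(\text{ASCENT})\ge\frac34-10^{-6}+\frac{11}{95220}>0.75011 .$$

*Case 2: $W>88/45$.* Let $n_{cJ}=\omega_{cJ}$ if the optimal coloring satisfies $(c,J)$, and $n_{cJ}=\nu_{cJ}$ otherwise. By Lemma 4, $0\le n_{cJ}\le\omega_{cJ}$ and $\sum_{c,J}n_{cJ}=1$.

Use (7) to bound $V(\text{UNIFORM})+g(O)/16$ from below, clause by clause. Dropping the subscripts, a clause contributes at least
$$
\begin{array}{ll}
\frac14n &\text{if }|J|=0,\\[3pt]
\frac12\omega+\frac1{16}n\ \ge\ \frac9{32}\omega+\frac14n &\text{if }|J|=1,\\[3pt]
\frac34\omega+\frac1{16}n\ \ge\ \frac9{16}\omega+\frac14n &\text{if }|J|=2.
\end{array}
$$
In every case, the contribution is at least $\frac9{32}|J|\omega+\frac14n$. By (4),
$$V(\text{UNIFORM})+\frac{V(\text{SAT})}{16\cdot0.94}\ \ge\ \frac9{32}W+\frac14\ >\ \frac45 .$$
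The larger of the two expectations therefore exceeds $\frac45\cdot\frac{15.04}{16.04}>0.75012$. □

### 4.4. Generalization to $K$ colors

Lemmas 4 and 6 hold for every $K$, so only SAT needs a replacement. Consider the semidefinite program that maximizes
$$\Lambda=\sum_{c,\ J\ne\emptyset}\omega_{cJ}(1-q)^{|J|-2}\Big[\frac{K-1}{2}\sum_{j\in J}(y_{jc}-q)-\sum_{\{j,k\}\subseteq J}\langle\mathbf v_{jc},\mathbf v_{kc}\rangle\Big].\tag{12}$$
The last sum is over unordered pairs of distinct nodes. The variables are $y\in\mathcal P$ and vectors $\mathbf v_{jc}$ with $\|\mathbf v_{jc}\|\le1$ and $\sum_c\mathbf v_{jc}=0$ for each $j$. Let $\Lambda^*$ be the optimal value, and let $\Omega$ be the total weight of the nonempty clauses. Fix $0<\eta\le1/(20K^2)$.

**Algorithm 4.** PERTURB

1. Solve (12) to within an additive error of $\eta\Omega$.
2. Draw a standard Gaussian vector $Z$, and set $d_{jc}=\eta\langle\mathbf v_{jc},Z\rangle+\frac12K\eta^2(y_{jc}-q)$.
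3. Independently for each $j$, choose color $c$ with probability $q+d_{jc}$. If one of these $K$ numbers is negative, color $j$ uniformly instead.

The probabilities sum to one, since $\sum_c d_{jc}=0$.

**Lemma 7.** *There is an absolute constant $c_0\ge1$ such that*
$$V(\text{PERTURB})\ge\bar g+\eta^2\Lambda^*-c_0K^3\eta^3\Omega .$$

**Proof.** All constants implied by $O(\cdot)$ are absolute. Fix a nonempty clause $(c,J)$, and let $Q=\prod_{j\in J}(1-q-d_{jc})$. Given $Z$, the clause fails with probability $Q$, unless the exception in Step 3 applies to a node of $J$.

Expand $Q$ in the variables $d_{jc}$. Each variable has $L^n$-norm at most $2\eta\sqrt n$. The part of degree $n\ge1$ has at most $(eK/n)^n$ terms, with coefficients of absolute value at most one. By Hölder's inequality, its $L^2$-norm is at most
$$(eK/n)^n\big(2\eta\sqrt{2n}\big)^n\le(8K\eta)^n .$$
Since $8K\eta\le1/5$, we get $\|Q\|_2\le2$. Moreover, the terms of degree at least three contribute $O(K^3\eta^3)$ to $\mathbb E[Q]$. For the remaining terms,
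$$\mathbb E[d_{jc}]=\tfrac12K\eta^2(y_{jc}-q),\qquad \mathbb E[d_{jc}d_{kc}]=\eta^2\langle\mathbf v_{jc},\mathbf v_{kc}\rangle+O(K^2\eta^4).$$
As $K(1-q)=K-1$, it follows that
$$1-\mathbb E[Q]=1-(1-q)^{|J|}+\eta^2\Lambda_{cJ}+O(K^3\eta^3),$$
where $\Lambda_{cJ}$ is the coefficient of $\omega_{cJ}$ in (12).

If $q+d_{jc'}<0$, then $|\langle\mathbf v_{jc'},Z\rangle|\ge1/(2K\eta)$. Apply Markov's inequality to the eighth moment, and take a union bound over at most $K^2$ pairs $(j,c')$. The exception affects $J$ with probability $O(K^{10}\eta^8)$. By the Cauchy–Schwarz inequality, the actual failure probability differs from $\mathbb E[Q]$ by $O(K^5\eta^4)=O(K^3\eta^3)$.

Now sum over the clauses and use (3). The error in Step 1 costs at most a further $\eta^3\Omega$. □

**Theorem 3.** *There are an absolute constant $\gamma>0$ and a randomized polynomial-time algorithm that, on every instance with $K\ge2$ colors, has expected profit at least*
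$$\big(1-(1-1/K)^K+\gamma K^{-13}\big)\,OPT .$$

**Proof.** Put $\eta=1/(128c_0K^3)$ and $\delta=\eta^2/64$. Run UNIFORM, PERTURB, and ASCENT with $h=\delta/K$, $\kappa=2h$ and $\varepsilon=\delta^2/(8K)$. Return the best solution. Scale so that $OPT=1$. We show that one of the three expectations is at least $\alpha+\delta^2/(8K)$, which proves the theorem. We use $1-1/e\le\alpha\le3/4$.

*Case 1: $qW\le1-2\delta$.* Here $1-(q+h)W=1-(1+\delta)qW\ge\delta$. Also $\mu\ge\frac14\cdot2h(1-2\delta)\ge h/4$. Lemma 6 gives $V(\text{ASCENT})\ge\alpha+\delta^2/(8K)$.

*Case 2: $qW>1-2\delta$.* We may assume that $V(\text{UNIFORM})<\alpha+\delta$. Call a nonempty clause *short* if $|J|<K$. Call it *good* if $|J|=K$ and the optimal coloring satisfies it. We first show that almost all of the weight $\Omega$ is on good clauses.

The function $\psi(k)=1-(1-q)^k-\alpha qk$ is concave and vanishes at $0$ and $K$. Furthermore,
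$$\psi(1)=q(1-\alpha)\ge\frac q4,\qquad \psi(K-1)=q\big(\alpha-(1-q)^{K-1}\big)\ge q\Big(\frac12-\frac1e\Big)>\frac q8 .$$
Thus $\psi(|J|)\ge q/8$ for every short clause. Since $(1-q)^{|J|}\ge1/4$ for all clauses, (4) and (7) give
$$\alpha+\delta>\alpha qW+\frac{\Omega_{\rm short}}{8K}+\frac{1-g(O)}{4K^2}.$$
Consequently,
$$qW\le1+2\delta,\qquad \Omega_{\rm short}\le24K\delta,\qquad 1-g(O)\le12K^2\delta .$$
By (4), the clauses of size $K$ have total weight at most $qW$. Hence $\Omega\le1+2\delta+24K\delta\le2$, and
$$\Omega_{\rm good}\ge g(O)-\Omega_{\rm short}\ge1-24K^2\delta,\qquad \Omega-\Omega_{\rm good}\le37K^2\delta .$$

Next, evaluate (12) at the feasible point $y=o$, $\mathbf v_{jc}=(o_{jc}-q)\mathbf v_0$, where $\mathbf v_0$ is a unit vector. For a clause $(c,J)$, put $x=|J\cap O_c|-q|J|\in[-1,K-1]$. Then
$$\Lambda_{cJ}=\frac12(1-q)^{|J|-2}\Big[x(K-1-x)+\sum_{j\in J}(o_{jc}-q)^2\Big].$$
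This is at least $-K$ for every nonempty clause. For a good clause, $x\ge0$ and the sum is at least $(1-q)^2$, so $\Lambda_{cJ}\ge\frac12(1-q)^K\ge\frac18$. Therefore
$$\Lambda^*\ge\frac{1-24K^2\delta}{8}-37K^3\delta\ge\frac1{16}.$$
Finally, $\bar g\ge\alpha qW\ge\alpha-2\delta$. Lemma 7 yields
$$V(\text{PERTURB})\ge\alpha-2\delta+\frac{\eta^2}{16}-\frac{\eta^2}{64}=\alpha+\delta .\qquad\square$$

## 5. Conclusion

For every number of colors, the maximization variant of the Red–Blue Transportation Problem has a randomized approximation ratio strictly above the value-query threshold of submodular welfare. The structure of transportation problems enters mainly through Lemma 4, which turns the loss caused by fixed reservations into a gain for a random coloring.

For two colors, a wide gap remains between $0.7501$ and the hardness bound $15/16$. We have not optimized the constants or tested the algorithms computationally. We also leave open whether these guarantees can be achieved deterministically, and whether they extend to the variants of Vancroonenburg et al. (2014) with edge capacities, general networks, or supply nodes of both colors.

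## References

Brakensiek, J., Huang, N., & Zwick, U. (2024). Tight approximability of MAX 2-SAT and relatives, under UGC. In *Proceedings of SODA*. arXiv:2310.12911.

Buchbinder, N., Feldman, M., Naor, J., & Schwartz, R. (2015). A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing, 44*, 1384–1402.

Charikar, M., & Wirth, A. (2004). Maximizing quadratic programs: Extending Grothendieck's inequality. In *Proceedings of FOCS*.

Deng, B. (2026). A 5/6-approximation algorithm for general weighted MAX-SAT. arXiv:2612.14603.

Dobzinski, S., & Vondrák, J. (2012). From query complexity to computational complexity. In *Proceedings of STOC*.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial structures and their applications* (pp. 69–87). Gordon and Breach.

Feige, U., & Vondrák, J. (2010). The submodular welfare problem with demand queries. *Theory of Computing, 6*, 247–290.

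Feldman, M., Naor, J., & Schwartz, R. (2011). A unified continuous greedy algorithm for submodular maximization. In *Proceedings of FOCS*.

Ficker, A. M. C., Spieksma, F. C. R., & Woeginger, G. J. (2021). The transportation problem with conflicts. *Annals of Operations Research, 298*, 207–227.

Filmus, Y., & Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing, 43*, 514–542.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics, 7*, 1073–1082.

Goemans, M. X., & Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM, 42*, 1115–1145.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM, 48*, 798–859.

Håstad, J. (2008). Every 2-CSP allows nontrivial approximation. *Computational Complexity, 17*, 549–566.

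Khot, S., Lipton, R. J., Markakis, E., & Mehta, A. (2008). Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica, 52*, 3–18.

Lewin, M., Livnat, D., & Zwick, U. (2002). Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. In *Proceedings of IPCO*.

McNaughton, R. (1959). Scheduling with deadlines and loss functions. *Management Science, 6*, 1–12.

Mirrokni, V., Schapira, M., & Vondrák, J. (2008). Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *Proceedings of EC*.

Nemhauser, G. L., Wolsey, L. A., & Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming, 14*, 265–294.

Shapley, L. S. (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly, 9*, 45–48.

Sviridenko, M., Vondrák, J., & Ward, J. (2017). Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research, 42*, 1197–1218.

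Vancroonenburg, W., Della Croce, F., Goossens, D., & Spieksma, F. C. R. (2014). The Red–Blue transportation problem. *European Journal of Operational Research, 237*, 814–823.

Vondrák, J. (2008). Optimal approximation for the submodular welfare problem in the value oracle model. In *Proceedings of STOC*.

Wu, F., & Liu, Z. (2026). An improved algorithm for the submodular welfare problem with demand queries. arXiv:2612.30915.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., & Yang, Y. (2022). Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *Proceedings of ICML*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*.
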